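# WHAT VARYING DISCOUNT FACTORS REVEAL ABOUT A STATIONARY POLICY IN BOREL MODELS WITH TRANSITION DENSITIES

Claude

*Autonomous unpublished manuscript*

We regard the expected cost of a stationary policy as a function of the state-dependent discount factor, and ask how much of the dynamics this function determines. For Borel state spaces, transition laws with densities, and nonnegative costs obeying a weighted bound, we characterize when two systems have the same cost function. For positive costs, the dynamics are determined up to a Doob transform and time reversal unless reversing the motion inside a single regenerative block yields a third process. In a Gaussian cash-balance model, the total masses of the occupation measures determine the stationary policy.

*Keywords:* Markov decision processes, varying discount factors, occupation measures, identifiability, time reversal

*Classification:* 90C40, 60J05

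## 1. INTRODUCTION

Wu and Tang [9] treat constrained Markov decision processes on Borel spaces in which the discount factor is a measurable function $\alpha(x)$. When $\alpha$ is constant, every occupation measure has mass $1/(1-\alpha)$. When $\alpha$ varies, the mass depends on the policy. We ask whether this number, or more generally the expected cost, identifies the dynamics of a stationary policy once it is known for all $\alpha$ in an open set.

Constant discount factors do not suffice for such an identification; see [4, Proposition 12]. With varying ones, the problem amounts to recovering a Markov chain from the law of its unordered trajectory, the observation model of [8].

The closest work is by Pemmasani [7], on finite chains in continuous time. There the law of the occupation times determines the generator up to time reversal if there are no renewal blocks, and up to certain partial reversals in general. That paper also recalls a theorem of Donsker and Varadhan of the same kind for diffusions. The finite problem is tied to matrices with equal principal minors [3, 5], which in the irreducible case are related by finitely many cut-transposes [1]. Mantelos [6] treats kernels on arbitrary sets, assuming pointwise equality of minors and a nondegeneracy condition. These methods do not apply to a merely measurable density, whose operator may have no determinant and whose minors are not among the data.

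We solve the problem on Borel spaces for chains with densities, assuming no continuity, boundedness or irreducibility. Costs are nonnegative and satisfy the weighted bound of [9].

- Theorem 3.8 characterizes indistinguishable chains by conditions on at most four points.
- Theorem 3.9 is a necessary and sufficient condition for identification up to time reversal.
- Corollary 3.10 translates this into control terms for positive costs, and shows when a constraint cost removes the reversal.
- Example 4.3, whose cost vanishes on part of the space, shows that the finite-state picture does not carry over. Indistinguishable chains need not be joined by successive block reversals, even in the limit.

Several ideas are borrowed. Block reversal is a probabilistic form of the operations in [1, 7]. Passing to a generically perturbed inverse goes back to [3, 5], and the edge classes in Lemma 3.4 follow Gallai [2].

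Section 2 gives the model and reduces it to terminating chains. Section 3 proves the main statements. Section 4 treats the cash-balance system of [9] and two counterexamples, and Section 5 concludes.

## 2. THE MODEL AND ITS TERMINATING CHAIN

As in [9], let $S$ and $A$ be Borel spaces, $A(x)$ the admissible actions, $Q(dy|x,a)$ the transition law and $\gamma$ the initial distribution. The objective cost is $c^0$ and the constraint costs are $c^1,\dots,c^q$. For a randomized stationary policy $\varphi$ and an index $l$, put
$$P(x,\cdot)=\int Q(\cdot|x,a)\varphi(da|x),\qquad c(x)=\int c^l(x,a)\varphi(da|x).$$
We call $(\gamma,P,c)$ a *system*. Its cost under the discount function $\alpha$ is
$$V_\alpha=E_\gamma^\varphi\sum_{m\ge0}\prod_{n<m}\alpha(x_n)\,c(x_m).$$
For $c\equiv1$, this is the total mass of the occupation measure of $\varphi$.

**Assumption 2.1.** (a) There are a measurable $\omega\ge1$ and constants $\beta\ge1$, $L$ with $\gamma(\omega)<\infty$, $0\le c^l(x,a)\le L\omega(x)$ and $\int\omega(y)Q(dy|x,a)\le\beta\omega(x)$.

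(b) All $Q(\cdot|x,a)$ are absolutely continuous with respect to one $\sigma$-finite measure.

Let $\Delta$ be the set of measurable $\alpha\ge0$ with $\sup\alpha<1/\beta$, with the uniform metric. Primes refer to a second system on $S$. It may come from another model, and need only satisfy (a), with the same $\beta$.

**Definition 2.2.** A *terminating chain* $X=(\eta,T)$ is a Markov chain $x_0,\dots,x_{\zeta-1}$ on $S$, with initial distribution $\eta$ and substochastic kernel $T$, whose lifetime $\zeta$ has an exponential moment. Chains with the same path law are identified. Put
$$\kappa=1-T1,\qquad \rho=\sum_{n\ge0}\eta T^n,\qquad G=\sum_{n\ge1}T^n,\qquad \Gamma(f)=E\prod_{n<\zeta}f(x_n).$$
We write $X\simeq X'$ if $\sum_{n<\zeta}\delta_{x_n}$ has the same law for both chains. Equivalently, $\Gamma(f)=\Gamma'(f)$ for all measurable $f:S\to[0,1]$. We say that $X$ *has densities* if $\rho(dx)T(x,dy)\ll\rho\otimes\rho$.

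Fix $r\in(0,1/\beta)$. For a system, let $b=Pc$, $u=\sum_{n\ge0}(rP)^nb$ and $Z=\gamma(u)<\infty$. We assume $Z>0$, since otherwise $V_\alpha$ is constant. The chain of the system is
$$\eta=u\gamma/Z,\qquad T(x,dy)=rP(x,dy)u(y)/u(x),\qquad \kappa=b/u,\tag{1}$$
on the set $\{u>0\}$. It has densities under Assumption 2.1(b).

**Lemma 2.3.** Under Assumption 2.1(a), $V_\alpha=V'_\alpha$ on a nonempty open subset of $\Delta$ if and only if $\gamma(c)=\gamma'(c')$, $Z=Z'$ and $X\simeq X'$. Equality then holds on all of $\Delta$.

*Proof.* On $\{\zeta=n+1\}$ the path law is $Z^{-1}r^n\gamma(dx_0)P(x_0,dx_1)\cdots P(x_{n-1},dx_n)b(x_n)$. Hence $\Gamma(s)<\infty$ for constants $0\le s<1/(r\beta)$, and
$$V_{rf}=\gamma(c)+rZ\,\Gamma(f).$$
This function is analytic along segments, so equality on an open set extends to $\Delta$. Now take $f=0$, then $f=1$, then general $f$. $\square$

**Remark 2.4.** Let $X$ have densities. Write $e,k,g$ for the $\rho$-densities of $\eta,T,G$. "Almost every" (a.e.) refers to $\rho$ and its powers.

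(a) Paths have density $e(x_0)k(x_0,x_1)\cdots k(x_{n-1},x_n)\kappa(x_n)$, and a.e.
$$e(y)+\int k(x,y)\rho(dx)=1=\kappa(x)+\int k(x,y)\rho(dy).$$
So the reversed path is a terminating chain $X^*$, obtained by exchanging $e,\kappa$ and transposing $k$.

(b) If $X'\simeq X$, the first two factorial moment measures agree. Thus $\rho'=\rho$, and $\rho(dx)G(x,dy)+\rho(dy)G(y,dx)$ is common to both chains. Hence $X'$ has densities too.

(c) The pair $(\rho,g)$ determines $X$. Indeed $G1<\infty$ a.e., so $G'=G$ gives $I-T'=(I-T')(I+G)(I-T)=I-T$ on bounded functions. Also $\eta=\rho-\rho T$.

**Definition 2.5.** Regard termination as a jump to a point $\partial$. A Borel set $C\subset S$ is a *block* of $X$ if:

- (B1) the restrictions to $C$ of $\eta$ and of $T(z,\cdot)$, for a.e. $z\notin C$, are multiples of one measure;
- (B2) the restrictions of $T(x,\cdot)$ to $(S\setminus C)\cup\{\partial\}$, for a.e. $x\in C$, are multiples of one measure.

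A block is *trivial* if, up to a null set, it is empty, a single point or $S$. The process $X^C$ is obtained by reversing each maximal run of consecutive visits to $C$.

## 3. MAIN STATEMENTS

### 3.1. Properties of Green densities

In this subsection $X$ has densities and $X'\simeq X$. Kernels are composed with respect to $\rho$, and functions between them act by multiplication. For bounded measurable $f>0$, put
$$g_f=\sum_{n\ge0}k(fk)^n,\qquad v_f=\kappa+g_ff\kappa,\qquad m_f=e+efg_f .$$
Fix $s>1$ such that $\Gamma$ is finite at some constant larger than $s$. Outside fixed null sets, these functions are finite for all $f\le s$, and $v_f,m_f>0$. For such $f$ define
$$w_f(x,y)=\frac{g_f(x,y)}{v_f(x)\,m_f(y)}.$$
Since $v_1=m_1=1$, we have $w_1=g$. Passing to $X^*$ transposes $w_f$. Splitting the path at one or two times gives
$$\sigma_f:=m_fv_f\rho=E\sum_i\delta_{x_i}\prod_{n\ne i}f(x_n),\tag{2}$$
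$$w_f\cdot(\sigma_f\otimes\sigma_f)=E\sum_{i<j}\delta_{(x_i,x_j)}\prod_{n\ne i,j}f(x_n).\tag{3}$$
Both measures are finite for $f\le s$. By (2), $\sigma_f=\sigma'_f$ for every bounded $f>0$. For $\chi\ge0$, expanding the products gives
$$g_{f+\chi}=g_f+g_f\chi g_{f+\chi},\quad v_{f+\chi}=v_f+g_f\chi v_{f+\chi},\quad m_{f+\chi}=m_f+m_{f+\chi}\chi g_f,\tag{4}$$
$$\Gamma(f+\chi)-\Gamma(f)=\int\chi m_fv_{f+\chi}\,d\rho=\int\chi m_{f+\chi}v_f\,d\rho.\tag{5}$$

The next lemma takes the place of determinants. It uses a large perturbation on a small set to imitate a perturbation at one point.

**Lemma 3.1.** If $0<f\le s$, then for a.e. $(x,y)$ the unordered pairs $\{w_f(x,y),w_f(y,x)\}$ and $\{w'_f(x,y),w'_f(y,x)\}$ coincide.

*Proof.* Write $w=w_f$ and $\sigma=\sigma_f$. By (3),
$$J(x)=\big(w(x,\cdot),w(\cdot,x),w'(x,\cdot),w'(\cdot,x)\big)$$
is an a.e. defined measurable map into the separable space $L^1(\sigma)^4$. The image of $\sigma$ is carried by countably many compact sets. So for a.e. $x$ there are sets $B_n$ of positive measure such that $J(B_n)$ is relatively compact and within distance $1/n$ of $J(x)$.

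Let $B=B_n$, and let $W$ be the operator on $L^\infty(B,\sigma)$ with kernel $w$. It is compact, because $z\mapsto w(z,\cdot)$ is a uniform limit of simple functions on $B$. For $\theta\ge0$,
$$\tau(\theta):=\Gamma(f+\theta1_B)-\Gamma(f)=\sum_{j\ge0}\theta^{j+1}\int_BW^j1\,d\sigma .$$
This series has nonnegative coefficients, the first of them positive. By compactness it continues meromorphically to $\mathbb C$. If its radius of convergence is finite, there is a pole on the circle of convergence, and $|\tau(\theta)|\le\tau(|\theta|)$ inside. So whether the radius is finite or not, $\tau$ takes every positive value.

Given $t\in\{1,2\}$, choose $\theta$ with $\tau(\theta)=t$, and put $\chi=\theta1_B$. By (5), the measures $\nu^+=\chi m_fv_{f+\chi}\rho$ and $\nu^-=\chi m_{f+\chi}v_f\rho$ are carried by $B$ and have mass $t$. The same is true for $X'$, since $\Gamma'=\Gamma$. By (4),
$$\frac{d\sigma_{f+\chi}}{d\sigma}(y)=\Big(1+\int w(y,z)\nu^+(dz)\Big)\Big(1+\int w(z,y)\nu^-(dz)\Big),$$
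and the left side is common to both chains. The two integrals are within $t/n$ of $tw(\cdot,x)$ and $tw(x,\cdot)$ in $L^1(\sigma)$, and likewise for $X'$. Passing to an a.e. convergent subsequence yields, for a.e. $y$,
$$(1+tw(y,x))(1+tw(x,y))=(1+tw'(y,x))(1+tw'(x,y)).$$
The values $t=1,2$ show that the two pairs have the same sum and product. $\square$

**Definition 3.2.** Let $w_{xy}$ be defined for distinct points $x,y$ of a set $I$. The *label* of $(x,y)$ is $\Lambda(x,y)=(w_{xy},w_{yx})$. A *colouring* makes each unordered edge red, blue or white; red and blue edges are called *coloured*. A *zigzag* consists of four points $x,y,t,z$ with $xy,yt,tz$ red and $xt,xz,yz$ blue. The colouring is *admissible for $w$* if:

- (C1) white edges satisfy $w_{xy}=w_{yx}$, and no triangle has a red, a blue and a white edge;
- (C2) if $xy$ is coloured and neither $tx$ nor $ty$ has its colour, then $\Lambda(t,x)=\Lambda(t,y)$;
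- (C3) the six edges of a zigzag have the same unordered label $\{w_{xy},w_{yx}\}$.

These conditions are symmetric in red and blue. On $(S,\rho)$, colourings are Borel and the conditions are required a.e.

We now treat all $f$ at once. Fix increasing finite partitions of $S$ that generate its Borel sets. The step functions on the $n$th partition with values in $(0,s)$ form an open cube. Let $\mathcal R$ be the ring of functions on the union of these cubes that are real analytic on each cube. It is an integral domain. Its elements are determined by their values at the countably many rational points, which also gives it a Borel structure.

For a.e. $(x,y)$, the map $f\mapsto w_f(x,y)$ is an element $w_{xy}$ of $\mathcal R$. By Lemma 3.1, the pairs $\{w_{xy},w_{yx}\}$ and $\{w'_{xy},w'_{yx}\}$ have the same sum and product in $\mathcal R$, so they coincide. The *canonical colouring* makes $xy$ white if $w_{xy}=w_{yx}$. Otherwise $xy$ is blue if $w'_{xy}=w_{xy}$, and red if $w'_{xy}=w_{yx}$. Replacing $X'$ by its reversal exchanges red and blue.

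**Lemma 3.3.** The canonical colouring is admissible for the $\mathcal R$-valued function $w$.

*Proof.* By (4), the derivative of $w_{xy}$ at $f$ in the direction of a step function $\chi$ is
$$\int\chi(t)\big[(w_{xt}-w_{xy})(w_{ty}-w_{xy})-w_{xy}^2\big](f)\,\sigma_f(dt).$$
The same formula holds for $w'$, with the same $\sigma_f$. Step functions determine finite measures. Hence, for pairs outside a null set, if $w_{xy}=w'_{\tilde x\tilde y}=p$, then
$$(w_{xt}-p)(w_{ty}-p)=(w'_{\tilde xt}-p)(w'_{t\tilde y}-p)\quad\text{for a.e. }t.\tag{6}$$
This also holds with $w$ in place of $w'$. By Fubini's theorem, the following arguments apply to a.e. tuple.

For (C2), we may suppose that $xy$ is red and $tx,ty$ are not. Applying (6) to $w_{xy}=w'_{yx}$ and to $w_{yx}=w'_{xy}$ gives
$$(w_{xt}-p)(w_{ty}-p)=(w_{yt}-p)(w_{tx}-p)$$
for the two distinct values $p=w_{xy},w_{yx}$. So $\{w_{xt},w_{ty}\}=\{w_{yt},w_{tx}\}$. Either $\Lambda(t,x)=\Lambda(t,y)$, or both $tx$ and $ty$ are white. In the latter case, apply (6) to $w_{xt}=w_{tx}$ with $y$ as the test point. It gives $(w_{yt}-w_{xt})(w_{xy}-w_{yx})=0$, so again $\Lambda(t,x)=\Lambda(t,y)$.

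Condition (C1) follows, because a white edge and a coloured edge have different labels.

In a zigzag, (C2) gives
$$\Lambda(x,t)=\Lambda(x,z)=\Lambda(y,z)=(p,\bar p),\qquad \Lambda(y,x)=\Lambda(y,t)=\Lambda(z,t)=(d,\bar d),$$
with $p\ne\bar p$. Apply (6) at $t$ to $w_{xz}=w_{yz}$ and to $w_{zx}=w_{zy}$. This yields $(d-p)(\bar d-p)=0=(d-\bar p)(\bar d-\bar p)$, which proves (C3). $\square$

### 3.2. Structure of admissible colourings

A set $M\subset I$ is a *module* if $\Lambda(t,\cdot)$ is constant on $M$ for each $t\notin M$. It is *uniform* if the colour of $tx$ is also independent of $x\in M$.

**Lemma 3.4.** Let an admissible colouring of a set $I$ use both red and blue.

(a) If there is no zigzag, some uniform module contains a coloured edge and misses an endpoint of a coloured edge.

(b) A zigzag with unordered label $\{p,\bar p\}$ lies in a uniform module $Y$ that is partitioned into *layers*, its four points lying in distinct layers. The layers can be linearly ordered so that $\Lambda(x,y)=(p,\bar p)$ whenever the layer of $x$ precedes that of $y$. The set $Y$ and its partition depend only on the colouring and the zigzag.

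*Proof.* By (C1), a triangle with a red and a blue edge has its third edge coloured. We use this throughout.

(a) If no vertex meets both colours, a nontrivial component of the red graph works, by (C1) and (C2). Otherwise, exchanging colours if necessary, there is a triangle with $xy$ red and $zx,zy$ blue. Let $M$ be the component of $x$ in the red graph induced on the blue neighbours of $z$. It contains $xy$ and misses $z$.

Take $t\notin M$ and a red edge $x_1x_2$ in $M$. It suffices to show that $tx_1,tx_2$ agree in colour and label. This is clear if neither is red, so let $tx_2$ be red. Then $tz$ is coloured, and it is not blue since $t\notin M$. So $tz$ is red, and $tx_1$ is coloured. If $tx_1$ were blue, then $x_1,x_2,t,z$ would be a zigzag. So $tx_1$ is red, and (C2) gives $\Lambda(t,x_1)=\Lambda(t,z)=\Lambda(t,x_2)$.

(b) Call coloured edges $tx,ty$ *linked* if they have the same colour and $xy$ has the opposite one. Then $\Lambda(t,x)=\Lambda(t,y)$. Linking generates classes of edges, each forming a connected graph of one colour. The *span* of a class is its set of endpoints.

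A point $t$ outside the span of a red class is blue to all of that span or to none of it. Indeed, if $xy$ is in the class and $tx$ is blue, then $ty$ is coloured, and it cannot be red since it would be linked to $xy$. The same holds with the colours exchanged.

The red edges of a zigzag lie in one class, with span $Y$, and its blue edges lie in one class. Suppose a blue edge $zx$ inside $Y$ is linked to $zy$. Then $y$ is blue to $z$ and red to $x$, so $y\in Y$. Thus the blue span lies in $Y$, and by symmetry it equals $Y$. Each point outside $Y$ is therefore joined to $Y$ in a single colour. Applying (C2) along a class of another colour shows that $Y$ is a uniform module.

Let $\mathcal E$ be the smallest union of classes that contains the given zigzag and contains every zigzag that it meets in an edge. Every class in $\mathcal E$ has span $Y$ and, by (C3), unordered label $\{p,\bar p\}$. Write $x<y$ if $xy\in\mathcal E$ and $\Lambda(x,y)=(p,\bar p)$. We claim that
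$$x<y,\ t\in Y\quad\Longrightarrow\quad x<t\ \text{ or }\ t<y.\tag{7}$$

Fix $t$. Each class has an edge with endpoint $t$, for which (7) holds. So it suffices to carry (7) across a link. By symmetry in the colours and in $p,\bar p$, let $x<y$ and $x<y'$ be red, with $yy'$ blue, and assume (7) for $xy'$. We may suppose $t\notin\{x,y,y'\}$ and $t<y'$.

- *Let $ty'$ be blue.* Then $tx$ is coloured. If it is red, it is linked to $xy'$, so $x<t$. If it is blue, it is linked to $ty'$, so $t<x$. In that case $ty$ is coloured, and is linked to $tx$ if blue and to $xy$ if red. Either way $t<y$.
- *Let $ty'$ be red.* Then $ty$ is coloured. If it is red, it is linked to $ty'$, so $t<y$. If it is blue, then $tx$ is coloured. A red $tx$ is linked to $xy$, so $x<t$. A blue $tx$ makes $y,x,y',t$ a zigzag. Then $tx,ty\in\mathcal E$ and $\Lambda(t,x)=\Lambda(t,y)$, so $x<t$ or $t<y$.

This proves (7). Consequently, not being joined by an edge of $\mathcal E$ is an equivalence relation on $Y$, and we take its classes as layers. If $p\ne\bar p$, then $<$ is asymmetric, and (7) says that it orders the layers linearly. If $p=\bar p$, any order will do. $\square$

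For $I$ with $n$ points, let $H(w)=\sum w_{i_1i_2}\cdots w_{i_{n-1}i_n}$, the sum being over all orderings of $I$.

**Lemma 3.5.** Let $I$ be finite and $w$ real. Obtain $w'$ by transposing $w$ on the red edges of an admissible colouring. Then $H(w')=H(w)$.

*Proof.* Transposing $w$ inside a module preserves $H$: reverse each maximal run of an ordering in that module. We show by induction on $|I|$ that such steps lead from $w$ to $w'$. This is clear if red or blue is absent.

Suppose there is a uniform module $M$ with $2\le|M|<|I|$. Contract it to a point, apply the induction hypothesis, and lift the steps to $I$. The result agrees with $w'$ except inside $M$, where it is $w$ or its transpose. Transpose $M$ if necessary, and apply the induction hypothesis to $M$.

Otherwise Lemma 3.4(b) holds with $Y=I$. The colouring is also admissible for $w'$, so the same layers are linearly ordered for $w'$. Two adjacent layers can be interchanged by transposing their union and then each of them. After matching the two orders, apply the induction hypothesis inside each layer. $\square$

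**Lemma 3.6.** Suppose that red and blue both have positive measure in the canonical colouring. Then there is a Borel set $C$ such that $\Lambda(t,\cdot)$ is a.e. constant on $C$ for a.e. $t\notin C$, and coloured pairs have positive measure both inside and outside $C\times C$.

*Proof.* Extend $\Lambda$ to a Borel function on all of $S\times S$. Let $S_0$ be the set of points whose coloured neighbours have positive measure. Almost every coloured pair lies in $S_0\times S_0$.

For $z\in S$ define equivalence relations as follows. Put $x\equiv_0^zy$ if $\Lambda(z,x)=\Lambda(z,y)$. Put $x\equiv_{n+1}^zy$ if $x\equiv_n^zy$ and $\Lambda(t,x)=\Lambda(t,y)$ for a.e. $t\not\equiv_n^zx$. Let $\equiv^z$ be their intersection. All these relations are jointly Borel in $(z,x,y)$. Each class of $\equiv^z$ has the first property required of $C$.

Draw $z_1,z_2,\dots$ independently from $\rho/\rho(S)$. Almost surely the induced colouring of $\mathbb N$ is admissible and uses both colours. By Lemma 3.4, some module $M\subset\mathbb N$ contains a coloured edge and misses an index $j$ with $z_j\in S_0$. In case (b), take the union of the layers preceding the third point of the zigzag in the layer order.

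The points $z_i$, $i\in M$, are all $\equiv_n^{z_j}$-equivalent, by induction on $n$. For $n=0$ this holds because $j\notin M$. If it failed first at $n+1$, a set of positive measure outside their $\equiv_n^{z_j}$-class would distinguish two of them. Almost surely each of the countably many sets of this kind contains a further sample point. Its index would lie outside $M$, contradicting that $M$ is a module.

By Fubini's theorem there is therefore a set $S_1\subset S_0$ of positive measure such that, for $z\in S_1$, the coloured pairs with $x\equiv^zy$ have positive measure. Only countably many classes are non-null. So some class $C_z$ contains coloured pairs of positive measure. If $\rho(S_0\setminus C_z)>0$ for one such $z$, take $C=C_z$.

Otherwise, for each $z\in S_1$, the function $\Lambda(z,\cdot)$ has an a.e. constant value $\Lambda_z$ on $S_0$. For a.e. such $z$ the two entries of $\Lambda_z$ differ. But for a.e. triple in $S_1$, each of the three values $\Lambda_z$ is the transpose of both others, which forces equal entries. This is a contradiction. $\square$

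### 3.3. Identification of the dynamics

**Lemma 3.7.** Let $X$ have densities and let $\rho(C)>0$.

(a) If $g(x,z)$ and $g(z,x)$ are a.e. independent of $x\in C$ for a.e. $z\notin C$, then $C$ is a block.

(b) If $C$ is a block, then $X^C$ is a terminating chain and $X^C\simeq X$. Its function $w_f^C$ is the transpose of $w_f$ on $C\times C$ and equals $w_f$ elsewhere.

*Proof.* (a) For a.e. $x\in C$, the restriction of $G(x,\cdot)$ to $S\setminus C$ is a fixed finite measure $\Xi$. Let $F_x$ be the subprobability law of the first visit to $S\setminus C$, and $U$ the kernel of the next visit to that set. Then $\Xi=F_x+\Xi U$, so $F_x=F$ does not depend on $x$. Conditioning on the first step gives
$$T(x,\cdot)|_{S\setminus C}=(1-T(x,C))F,\qquad \kappa(x)=(1-T(x,C))(1-F(S)).$$
This is (B2). The same argument for $X^*$ gives (B1).

(b) Give $\partial$ mass one, and put $k(\partial,y)=e(y)$ and $k(x,\partial)=\kappa(x)$. On $C$ define
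$$j^-(y)=1-\int_Ck(x,y)\rho(dx),\qquad j^+(x)=1-\int_Ck(x,y)\rho(dy).$$
These functions have equal integrals over $C$. By (B1) and (B2), for $x,y\in C$ and $z\in(S\setminus C)\cup\{\partial\}$,
$$k(z,y)=i^-(z)j^-(y),\qquad k(x,z)=j^+(x)i^+(z),$$
where $i^\pm$ are probability densities. Reversing the runs exchanges $j^+$ with $j^-$ in the path density and transposes $k$ on $C\times C$. Every row of the new kernel integrates to one, so $X^C$ is a terminating chain. Clearly $X^C\simeq X$.

Now use (3). Only pairs of visits in the same run change their order. Given the rest of the path, the runs are independent and identically distributed. So the contribution to $C\times C$ from visits in different runs is symmetric. The formula for $w_f^C$ follows. $\square$

Together with Lemma 2.3, the next theorem determines when two systems have the same cost function.

**Theorem 3.8.** Let $X$ and $X'$ be terminating chains, and let $X$ have densities. Then $X'\simeq X$ if and only if $\rho'=\rho$, the chain $X'$ has densities, and there is a colouring admissible for $g$ such that, a.e.,
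$$g'(x,y)=\begin{cases}g(y,x)&\text{if $xy$ is red},\\ g(x,y)&\text{otherwise}.\end{cases}$$

*Proof.* For necessity, use Remark 2.4(b) and evaluate Lemma 3.3 at $f=1$. For sufficiency, the Markov property gives, for all uniformly small $\chi$,
$$\Gamma(1+\chi)=1+\sum_{n\ge1}\frac1{n!}\int H\big((g(x_i,x_j))_{i,j\le n}\big)\prod_{i=1}^n\chi(x_i)\rho(dx_i).$$
By Lemma 3.5, the series for $X'$ is the same. Analytic continuation gives $\Gamma'=\Gamma$. $\square$

**Theorem 3.9.** For a terminating chain $X$ with densities, the following are equivalent.

(a) The only terminating chains $X'\simeq X$ are $X$ and $X^*$.

(b) $X^C\in\{X,X^*\}$ for every block $C$.

Both hold if all blocks are trivial, or if $X=X^*$.

*Proof.* Lemma 3.7(b) shows that (a) implies (b). Conversely, let $X'\simeq X$ differ from $X$ and $X^*$. By Remark 2.4(c), both canonical colours have positive measure. The set $C$ of Lemma 3.6 is a block by Lemma 3.7(a). Since $w$ is nonsymmetric on sets of positive measure inside and outside $C\times C$, Lemma 3.7(b) shows that $X^C$ is neither $X$ nor $X^*$.

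Reversing a trivial block gives $X$ or $X^*$. If $X=X^*$, then $g$ is symmetric, and Theorem 3.8 gives $g'=g$. $\square$

For positive costs, $\rho$ is equivalent to $\sum_nr^n\gamma P^n$, the state marginal of the occupation measure with constant discount $r$.

**Corollary 3.10.** Let two systems with positive costs satisfy Assumption 2.1(a), and let the first satisfy Assumption 2.1(b). Suppose that $V_\alpha=V'_\alpha$ on a nonempty open subset of $\Delta$, and that the chain (1) satisfies Theorem 3.9(b). Then one of the following holds a.e.:

(i) *Doob transform:* for some $h>0$,
$$P'(x,dy)=P(x,dy)h(y)/h(x),\qquad\gamma'=h\gamma,\qquad P'c'=Pc/h.$$

(ii) *Time reversal:* for some $\sigma$-finite $\nu$ equivalent to $\rho$,
$$\nu(dx)P'(x,dy)=\nu(dy)P(y,dx),\qquad\gamma'=(Pc)\nu,\qquad\gamma=(P'c')\nu.$$

If $c=c'=1$, then $\gamma'=\gamma$, and $P'=P$ unless $\gamma$ is invariant for $P$.

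If the hypotheses hold for both $c^0$ and $c^1$, and $Pc^0/Pc^1$ is not almost surely constant along trajectories of the first system, then (i) holds for at least one of the two costs.

*Proof.* By Lemma 2.3 and Theorem 3.9, $X'=X$ or $X'=X^*$. Substituting (1) gives (i) with $h=u/u'$, or (ii) with $\nu=Z\rho/(uu')$. For unit costs, $h=1$ in (i), while in (ii) the measure $\nu=\gamma=\gamma'$ is invariant.

Suppose (ii) holds for both costs, with measures $\nu^0,\nu^1$. The formulas for $\gamma'$ give $\nu^1=\vartheta\nu^0$, where $\vartheta=Pc^0/Pc^1$. The two reversal identities then force $\vartheta(x)=\vartheta(y)$ for $\nu^0(dy)P(y,dx)$-almost every pair, which was excluded. $\square$

## 4. EXAMPLES

**Example 4.1.** (The cash-balance system of [9].) Here $x_{n+1}=x_n+a_n+\varepsilon_n$ on $\mathbb R$, with $|a_n|\le|x_n|$ and independent standard normal noise. The distribution $\gamma$ has a second moment. For costs between $0$ and $L(1+x^2)$, Assumption 2.1 holds with $\omega=1+x^2$ and $\beta=4$.

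**Proposition 4.2.** (a) Suppose the occupation measures of two stationary policies in Example 4.1 have equal total mass for all $\alpha$ in a nonempty open subset of $\Delta$. Then the policies coincide almost everywhere, both for $\gamma$ and for Lebesgue measure.

(b) Let $\gamma$ have a Lebesgue density and let the cost be positive. Then all blocks are trivial, unless $x\mapsto P(x,\cdot)$ a.e. takes at most two values.

*Proof.* (a) The chains are $(\gamma,rP)$ and $(\gamma,rP')$, and they are equivalent by Lemma 2.3. Choose a set $S_*$ of full Lebesgue measure on which $\rho$ has a positive finite density $\varrho$.

The measures $G(x,\cdot)$ and $G'(x,\cdot)$ are Gaussian convolutions, so their Lebesgue densities are real analytic. Hence $\{g\ne g'\}=D\times S_*$ up to a null set, where $D=\{x:G(x,\cdot)\ne G'(x,\cdot)\}$. By Theorem 3.8 this set is symmetric, and $g'$ is the transpose of $g$ on it.

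Suppose $\rho(D)>0$. Then $D=S_*$ a.e., so $G'$ is the $\rho$-adjoint of $G$ on $S_*$. Since $r<1/4$, we have $rP=\sum_{n\ge1}(-1)^{n-1}G^n$, and likewise for $P'$. So the Lebesgue densities $p,p'$ of $P,P'$ satisfy
$$\varrho(x)p'(x,y)=\varrho(y)p(y,x).\tag{8}$$
Let $\phi$ be the standard normal density. For $x\neq0$, let $\pi_x$ be the law of $(x+a)/x\in[0,2]$ under the first policy. Put
$$\xi_x(dt)=\varrho(x)\phi(x)^{-1}e^{-t^2x^2/2}\pi_x(dt),$$
and define $\xi'_x$ likewise. Then (8) becomes
$$\int e^{txy}\xi'_x(dt)=\int e^{txy}\xi_y(dt)\quad\text{for Lebesgue-a.e. }(x,y).\tag{9}$$

Let $M_n(y)$ and $M_n'(x)$ be the moments of $\xi_y$ and $\xi'_x$. By (9), $|\log M_0'(x)-\log M_0(y)|\le2|xy|$. Let $y\to0$, and separately $x\to0$, avoiding null sets. It follows that $M_0$ and $M'_0$ are a.e. the same constant.

Assume the same for all orders below $n$. Expanding (9), and using that moments of order $j$ are at most $2^jM_0$, gives $|M_n'(x)-M_n(y)|\le C_n|xy|$ for a.e. $(x,y)$ with $|xy|\le1$. The same limiting argument extends the conclusion to order $n$. Thus $\xi_x=\xi'_x$, and $P(x,\cdot)=P'(x,\cdot)$, for Lebesgue-a.e. $x$. This contradicts $D=S_*$.

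So $\rho(D)=0$, and $P=P'$ a.e. by Remark 2.4(c). Gaussian convolution is injective, so the policies agree.

(b) A nontrivial block and its complement both have positive Lebesgue measure. Positive analytic probability densities that are proportional on such a set are equal. By (B2) and (B1), $P(x,\cdot)$ is therefore a.e. constant on the block and on its complement. $\square$

**Example 4.3.** (Block reversals do not generate all equivalent chains.) Take a unit Poisson process on $[0,1]^2$, conditioned to be nonempty. Listing its points by increasing first coordinate gives a terminating chain $X$ with
$$T(x,dz)=e^{x_1-z_1}1_{\{z_1>x_1\}}\,dz,\qquad\kappa(x)=e^{x_1-1}.$$
Listing them by increasing second coordinate gives a chain $X'\simeq X$.

Both come from systems. Replace termination by a step to a state of cost one, followed by an absorbing state, and let all other costs be zero. Then $V_\alpha=\Gamma(\alpha)$, and (1) returns the same two chains with intensity $r$. The argument below does not depend on the intensity.

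If $C$ is a non-null block of $X$, then (B2) makes $1_{\{z_1>x_1\}}$ independent of $x\in C$ for a.e. $z\notin C$. So $C$ is a vertical strip up to a null set. Thus $X^C$ is the image of $X$ under a measure-preserving bijection of the first coordinate, and the argument can be repeated.

After any number of block reversals, the second coordinates along the path are therefore independent and uniform given $\zeta$. Under $X'$ they increase. So $X'$ is not even a total variation limit of the chains obtained in this way.

**Example 4.4.** (Theorem 3.9 fails without densities.) Let $S=[0,1]\times\mathbb Z_3$, with uniform $\gamma$, unit cost and actions $a=\pm1$. From $(x,i)$, move with probability $1/2$ to $(x,i+a)$. Otherwise move to $(y,j)$, where $y$ has density proportional to $e^{xy}$ and $j$ is independent and uniform.

Let the action depend only on $x$. Each stay in a fibre starts at a uniform point, so the law of its unordered visits does not depend on the action. These policies thus give infinitely many distinct equivalent chains.

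Yet every block is trivial. If $S\setminus C$ is non-null, then (B2), applied to the absolutely continuous parts of the kernel, confines $C$ to one fibre up to a null set. Hence $C$ is null.

## 5. CONCLUSION

Under Assumption 2.1, the cost of a stationary policy, as a function of the discount factor, encodes the unordered trajectory of a terminating chain. Theorem 3.8 describes when two such chains are indistinguishable. Theorem 3.9 shows that one block reversal detects any ambiguity beyond time reversal, although such reversals do not generate every ambiguity. Costs of both signs and transition laws without densities are not covered, and Example 4.4 shows that the latter require a wider notion of block.
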